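# Learning in Almost-Observable POMDPs, and the Hardness of Almost-Markov Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient learning in observable POMDPs starts from the fact that such a POMDP is close, under every policy, to a Markov model on short windows of the history. We ask whether closeness under every policy is enough to learn. Closeness to a window model is not: we construct environments of horizon $H$, within any inverse polynomial of a model with logarithmic windows, that take $2^H$ episodes to learn. Closeness to an observable POMDP is: we give an oracle-free, quasipolynomial-time algorithm that learns an *arbitrary* environment up to a polynomial multiple of its distance from the nearest observable POMDP. A polynomial factor is unavoidable for every quasipolynomial sample budget. Our lower bounds make the learner play the prover in a sum-check protocol.

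## 1 Introduction

Partially Observable Markov Decision Processes (POMDPs) model an agent that sees the state of the world through an imperfect sensor. In the worst case, planning in them is computationally intractable [PT87] and learning takes exponentially many samples [KAL16]. Golowich, Moitra and Rohatgi [GMR22a, GMR22b] overcame both obstacles in quasipolynomial time under a condition on the sensor alone.

**Assumption 1.1** ([EKM07, GMR22a])**.** A POMDP is *$\gamma$-observable* if each of its observation matrices satisfies $\|\mathbb O_hb-\mathbb O_hb'\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$ on states.

Their learning algorithm, BaSeCAMP, fits an MDP whose states are the last $L$ steps of the history, for logarithmic $L$. The justification is that some such MDP nearly reproduces the trajectory distribution of *every policy*. However, the approximation error is inverse polynomial, while the number of windows is quasipolynomial. As [GMR22b] observe, corruption-robust guarantees for MDPs multiply these two quantities and become vacuous. Their own analysis instead uses the latent states of an exactly observable POMDP.

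A corrupting adversary is powerful, and one might expect a fixed environment that merely resembles a tractable model to be much easier. This leads to our question: *if an environment is close to a tractable model under every policy, can it be learned, and how close must it be?*

**Overview of results.** The answer depends on the model. Being close to a window MDP, with the window length and accuracy that observability provides, still allows exponential sample complexity (Theorem 3.1). So this approximation alone cannot explain why observable POMDPs are learnable.

Being close to an observable POMDP is enough. Our algorithm ReSpan makes no assumption on the environment and runs in quasipolynomial time. Its error is a polynomial multiple of the distance to the nearest observable POMDP, and this multiple does not involve the number of windows (Theorem 3.3).

The multiple must be polynomial. Any learner using $\exp(\log^kS)$ episodes loses a factor $S^{1/(k+1)-o(1)}$, where $S$ is the number of latent states (Theorem 3.2). For polynomially many episodes, with $\gamma$ and the number of actions fixed, we determine the exponent exactly (Theorem 3.4).

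## 2 Preliminaries

Throughout, $C$ denotes a sufficiently large absolute constant, which may change between occurrences. We write $[x]_+=\max\{x,0\}$.

### 2.1 Environments, policies and POMDPs

An *environment* $\mathcal P$ has $O\ge2$ observations, $A\ge2$ actions and horizon $H\ge2$. An episode starts with a fixed symbol $o_1$. At each step $h<H$ the agent chooses $a_h$ and receives $o_{h+1}$, whose law may depend on the whole history. The environment is the same in every episode and does not see the agent's policy.

A policy $\pi$ is a mixture of maps from histories to actions, and $\mathcal P^\pi$ is the resulting law of the trajectory. We compare environments by
$$D(\mathcal P,\mathcal Q)=\max_\pi \mathrm{TV}(\mathcal P^\pi,\mathcal Q^\pi).$$
The maximum is attained by a deterministic policy. Rewards are known functions $R_h(o_h)\in[0,1]$, so an optimal policy of $\mathcal Q$ is $2H\cdot D(\mathcal P,\mathcal Q)$-suboptimal in $\mathcal P$.

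A *POMDP* $\mathcal M$ has latent states $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$ and observations $o_{h+1}\sim\mathbb O_{h+1}(\cdot|s_{h+1})$. There is a single state at step 1, since an initial distribution can be absorbed into $\mathbb T_1$. We write $d_h^\pi$ for the law of $s_h$ under $\pi$. An MDP is a 1-observable POMDP. Define
$$\mathrm{OPT}_\gamma(\mathcal P)=\inf\{D(\mathcal P,\mathcal M):\mathcal M\text{ is a $\gamma$-observable POMDP}\}.$$

### 2.2 Window models

Fix $L\ge1$. The *window* $z_h$ is $(o_{h-L+1},a_{h-L+1},\dots,a_{h-1},o_h)$, or the whole history if $h\le L$. A *window model* $W$ is an environment with kernels $W_h(o_{h+1}|z_h,a_h)$. It is an MDP on windows. For a function $\varphi$ of the history through $o_{h+1}$, we write $W_h\varphi$ for its average over $o_{h+1}\sim W_h(\cdot|z_h,a_h)$.

Put $j(h)=\max\{h-L,1\}$, abbreviated to $j$. The *segment* at step $h$ is $w_h=(o_j,a_j,\dots,o_h,a_h)$. It determines $(z_h,a_h)$, so we also write $W_h(\cdot|w_h)$.

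A *continuation* $\rho$ is a deterministic rule that chooses each of $a_j,\dots,a_h$ from the part of the segment seen so far. We write $w\sim\rho$ if the actions in $w$ agree with $\rho$. The policy $\pi\circ\rho$ follows $\pi$ before step $j$ and then follows $\rho$.

### 2.3 Belief contraction

**Theorem 2.1** ([GMR22a], in the form given in Section 6 of [GMR22b])**.** *Consider a $\gamma$-observable POMDP. Let $\eta,\phi\in(0,1)$, and let $b,b'$ be distributions on states with $b\le b'/\phi$. Draw $s_i\sim b$ and run any policy for $\ell\ge C\gamma^{-4}\log(1/(\eta\phi))$ steps. Then the posteriors of $s_{i+\ell}$ given $(a_i,o_{i+1},\dots,o_{i+\ell})$, computed from the priors $b$ and $b'$, are at expected $\ell_1$ distance at most $\eta$.*

## 3 Main results: the price of being almost tractable

Call a family of environments *$N$-hard* if the following hold:

- The only reward is a known $\{0,1\}$-valued function of $o_H$.
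- Every member has a policy of value 1.
- No algorithm using at most $N$ episodes finds, in every member, a policy of value at least $1/2$ with probability at least $1/2$.

No such algorithm can find a model within distance $1/4$ either. Computation is unrestricted.

**Theorem 3.1.** *For every integer $c\ge1$ and infinitely many $H$, there is a $2^H$-hard family with $O,A\le H^{4c+4}$, each member of which is within distance $H^{-c}$ of a window model with $L\le\log_2H$.*

**Theorem 3.2.** *For every integer $k\ge1$ and every $\delta>0$ there is $c>0$ such that the following holds for infinitely many $S$. There is an*
$$\exp\left(c\,\frac{\log^{k+1}S}{(\log\log S)^k}\right)\text{-hard}$$
*family with $O=S$, $A=2$ and $H\le\log^{k+2}S$, each member of which is within distance $S^{-1/(k+1)+\delta}$ of an MDP with $S$ states.*

In particular, no learner with a quasipolynomial sample budget can guarantee distance $S^{o(1)}\mathrm{poly}(A,H)\cdot\mathrm{OPT}_\gamma+1/8$, even for $\gamma=1$. A polynomial factor can be achieved without oracles.

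**Theorem 3.3.** *Let $\alpha,\beta,\gamma\in(0,1]$ and $L=\lceil C\gamma^{-4}\log(OH/(\alpha\gamma))\rceil$. In any environment $\mathcal P$, with probability at least $1-\beta$, ReSpan returns a window model $W$ with*
$$D(\mathcal P,W)\le \frac{C\,O H^2}{\gamma^3}\cdot\mathrm{OPT}_\gamma(\mathcal P)+\alpha .$$
*It uses $(OA)^{CL}\log(2/\beta)$ episodes and arithmetic operations, and it is not given $\mathrm{OPT}_\gamma(\mathcal P)$.*

Dynamic programming in $W$ then gives a policy for any reward. The case $\mathrm{OPT}_\gamma=0$ recovers the quasipolynomial guarantee of [GMR22b] for known rewards. With unrestricted computation, the factor improves and no longer involves $O$.

**Theorem 3.4.** *Suppose $\mathcal P$ is within distance $\epsilon\le1/2$ of a $\gamma$-observable POMDP with $S$ states, where $\epsilon,\gamma,S$ are known. With probability at least $1-\beta$, one can find a POMDP within distance*
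$$CH\gamma^{-3}\sqrt{S\log(S/\epsilon)}\cdot\epsilon$$
*of $\mathcal P$, using $\mathrm{poly}(O,H)\cdot(S/\epsilon)^{C\gamma^{-4}\log A}\log(2/\beta)$ episodes.*

For fixed $A$ and $\gamma$ this sample size is polynomial. Theorem 3.2 with $k=1$ then shows that the exponent $1/2$ is optimal.

Two gaps remain. At the sample budget $\exp(C\log^2S)$, our bounds only place the best exponent between $1/3$ and $1/2$. We also do not know whether an oracle-free algorithm can attain the factor in Theorem 3.4.

## 4 Algorithm description

### 4.1 Testing a window model

Fix $\pi$ and $h<H$. Follow $\pi$ in $\mathcal P$ before step $j$, and then play the actions of a segment $w$. Let $F(w)$ be the probability of seeing the observations of $w$. Let $F(w,o)$ be the probability of seeing them followed by $o_{h+1}=o$. Define
$$\ell_{\pi,h}(W)=\max_\rho\sum_{w\sim\rho}\sum_o\big|F(w,o)-F(w)W_h(o|w)\big|.$$
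This loss is convex in $W$. Its value and a subgradient can be computed by backward induction on the tree of segments. Note that $F$, restricted to $w\sim\rho$, is the law of the segment under $\pi\circ\rho$.

### 4.2 Choosing tests via barycentric spanners

For $h<H$, define the compact set
$$\mathcal X_h(W)=\Big\{\mathbb E_W^\pi\big[c(z_h,a_h)\,\mathbf e_{o_{h+1}}\big]:\ \pi\text{ a policy},\ c\text{ a $[0,1]$-valued function}\Big\}\subset\mathbb R^O,$$
where $\mathbf e_o$ is a standard basis vector. For $g\in\mathbb R^O$, viewed as a function of $o_{h+1}$,
$$\max_{x\in\mathcal X_h(W)}\langle g,x\rangle=\max_\pi\mathbb E^\pi_W[W_hg]_+ .\tag{1}$$
Dynamic programming solves this problem and returns a deterministic policy.

From polynomially many such optimizations, the algorithm of Awerbuch and Kleinberg [AK08] computes a *2-approximate barycentric spanner*. This is a set of at most $O$ of the returned points such that every point of $\mathcal X_h(W)$ is a combination of them with coefficients in $[-2,2]$. As in [GMR22b], the algorithm is run inside the span of the set. Let $\Pi(W)$ consist of the at most $OH$ policies behind these spanners.

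### 4.3 The full algorithm

> **Algorithm 1: ReSpan** (**Re**fitting against **Span**ners). Set $\eta_0=\alpha\gamma^3/(COH^2)$.
>
> For $\eta=\eta_0,2\eta_0,4\eta_0,\dots$ up to $8$, start from any window model $W$ and repeat the following $\lceil8HO(OA)^L/\eta^2\rceil+1$ times.
>
> 1. Compute $\Pi(W)$.
> 2. For each $\pi\in\Pi(W)$ and $h<H$, estimate all $F(w)$ and $F(w,o)$ by empirical frequencies, with total absolute error at most $\eta_0$. Let $\hat\ell_{\pi,h}$ be the resulting loss.
> 3. If every $\hat\ell_{\pi,h}(W)\le6\eta$, return $W$.
> 4. Otherwise, take a subgradient $G$ at $W$ of a loss exceeding $6\eta$. Replace $W$ by the Euclidean projection of $W-\frac{\eta}{4O}G$ onto the set of window models.

## 5 Proof Outline

**Lower bounds.** The visible state holds a claim "$f(x)=y$" about a secret low-degree polynomial $f$. The agent repeatedly proposes how $f$ varies along a line through $x$, and the claim moves to a random point of that line.

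The Markov model pays if the final claim is true. The actual environment also requires that the proposals were honest. By soundness, no policy can make these rules disagree often, even if it knows $f$. Yet a learner can stumble on a true final claim, whereas an honest transcript requires guessing almost all of $f$.

**Upper bounds.** Convexity gives a model that is accurate on its own spanner policies. Observability converts this into a bound on an error function of the latent states, and the spanners transfer the bound to all policies.

The transfer multiplies earlier errors by about $1/\gamma$, which could compound across steps. To prevent this, we discard trajectories that visit a latent state with error above about $\gamma/H$. On the remaining trajectories, the recursion for the total error is a contraction.

### 5.1 Organization of the proof

Section 6 collects consequences of observability. Section 7, which is independent of it, proves Theorems 3.1 and 3.2. Sections 8 and 9 prove Theorems 3.3 and 3.4. Section 10 discusses related work.

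## 6 Additional preliminaries

Put $\theta=\gamma/3$. Part (c) below is a weighted form of a theorem of Dor [Dor75], and we follow the standard proof.

**Lemma 6.1.** *Let $\mathbb O$ be a $\gamma$-observable observation matrix on $S$ states.*

*(a) $\|\mathbb Ox\|_1\ge\theta\|x\|_1$ for all $x\in\mathbb R^S$. In particular $S\le O$.*

*(b) For each $f\in\mathbb R^S$ there is $g\in\mathbb R^O$ with $\mathbb O^\top g=f$ and $\|g\|_\infty\le\|f\|_\infty/\theta$.*

*(c) For each $v\in\mathbb R^S_{\ge0}$ there is a map $\hat s$ from observations to states with*
$$\sum_sv(s)\Pr_{o\sim\mathbb O(\cdot|s)}[\hat s(o)=s]\ge\theta^2\|v\|_1.$$

*Proof.* (a) Write $x=x^0+x^1$, where $x^0$ has zero sum and $\|x^1\|_1=|\mathbf 1^\top x|\le\|\mathbb Ox\|_1$. Then $\gamma\|x^0\|_1\le\|\mathbb Ox^0\|_1\le2\|\mathbb Ox\|_1$. Hence $\|x\|_1\le(2/\gamma+1)\|\mathbb Ox\|_1$.

(b) By (a), the functional $\mathbb Ox\mapsto\langle f,x\rangle$ has norm at most $\|f\|_\infty/\theta$. Extend it to $\mathbb R^O$ by Hahn–Banach.

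(c) Apply (a) to $v$ with independent random signs on its coordinates. By Jensen's inequality and Cauchy–Schwarz,
$$\theta\|v\|_1\le\sum_o\Big(\sum_sv(s)^2\mathbb O(o|s)^2\Big)^{1/2}\le\Big(\sum_o\max_sv(s)\mathbb O(o|s)\Big)^{1/2}\|v\|_1^{1/2}.$$
Let $\hat s(o)$ attain the maximum. ∎

Fix a $\gamma$-observable POMDP $\mathcal M$. Let $\mathcal M(\cdot|s_j,w_h)$ be the law of $o_{h+1}$ given $s_j$ and $w_h$. This law is unchanged if we also condition on everything before step $j$. Define the *latent error* of a window model $W$ by
$$e_h^W(s)=\max_\rho\ \mathbb E^\rho_{\mathcal M}\Big[\mathrm{TV}\big(\mathcal M(\cdot|s_j,w_h),W_h(\cdot|w_h)\big)\ \Big|\ s_j=s\Big].$$

**Lemma 6.2.** *(a) For every $\pi$, $\ \mathrm{TV}(\mathcal M^\pi,W^\pi)\le\sum_{h<H}\langle e_h^W,d^\pi_{j(h)}\rangle$.*

*(b) If $\eta\in(0,1)$ and $L-1\ge C\gamma^{-4}\log(OH/\eta)$, then some window model $W^\star$ has $e_h^{W^\star}\le\eta/H$ everywhere.*

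*Proof.* (a) We may take $\pi$ deterministic. Coupling the processes step by step bounds the left side by the sum of the expected distances between their next-observation laws. By convexity, also conditioning $\mathcal M$ on $s_j$ can only increase the $h$th term. Given $s_j$ and the history before $o_j$, the policy $\pi$ acts as a continuation.

(b) For $h\le L$, use the true kernels. For $h>L$, put the uniform prior on $s_{j+1}$, update it along $(a_{j+1},o_{j+2},\dots,o_h)$, and predict $o_{h+1}$. Given $(s_j,a_j,o_{j+1})$, the true law of $s_{j+1}$ is at most $O$ times the uniform law. Apply Theorem 2.1 and the data processing inequality. ∎

## 7 Sum-check environments

### 7.1 Construction

Fix a power of two $q$ and positive integers $k,d,m,r$ with $r\le m$. Let $\mathcal V$ be the space of polynomials in $\mathbb F_q[X_1,\dots,X_k]$ with degree at most $d$ in each variable and zero constant term. Its dimension is $n=(d+1)^k-1$. The secret is $f=(f_1,\dots,f_m)\in\mathcal V^m$.

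An episode consists of $m$ *phases*. Phase $i$ acts on its own visible *register* $(x,y)\in\mathbb F_q^k\times\mathbb F_q$, initially $(0,0)$. The phase consists of $n$ *sweeps*, and a sweep makes one *move* in each coordinate $c=1,\dots,k$. A move has two parts:

1. The agent names a univariate polynomial $u$ of degree at most $d$ with $u(0)=0$.
2. The environment draws $t\in\mathbb F_q$ uniformly and sets $(x,y)\leftarrow(x+t\mathbf e_c,\ y+u(t))$.

The register is *correct* if $y=f_i(x)$. A move is *honest* if $u(X)=f_i(x+X\mathbf e_c)-f_i(x)$. A phase is honest if all its moves are.

After the last phase, one further observation announces a win (reward 1) or a loss (reward 0). We define three environments that differ only in this announcement.

- In $\mathcal M_f$, the agent wins if all registers are correct.
- In $\mathcal P_f$, the agent wins if all registers are correct and at least $r$ phases were honest.
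- In $\mathcal P_\varnothing$, the agent never wins.

Honest play always wins in $\mathcal P_f$. The next lemma uses the soundness argument of the sum-check protocol [LFKN92, She92].

**Lemma 7.1.** $D(\mathcal P_f,\mathcal M_f)\le(nkd/q)^{m-r+1}$.

*Proof.* Fix a policy and consider a move from $(x,y)$ in phase $i$. Afterwards, the discrepancy between the claimed and true values is $Q(t)$, where
$$Q(X)=y+u(X)-f_i(x+X\mathbf e_c).$$
This polynomial has degree at most $d$ and is fixed before $t$ is drawn. It vanishes identically exactly when the register was correct and the move is honest.

Call the move *lucky* if $Q\not\equiv0$ but $Q(t)=0$. Given the past and $u$, this has probability at most $d/q$. If a dishonest phase ends with a correct register, then its last move with $Q\not\equiv0$ is lucky. So when the agent first names a dishonest polynomial in a phase, the conditional probability that this phase ends correct is at most $nkd/q$.

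The two environments disagree only if at least $m-r+1$ phases are dishonest and all of them end correct. Apply the conditional bound to the first $m-r+1$ dishonest phases in turn. ∎

**Lemma 7.2.** *The family $\{\mathcal P_f\}$ is $N$-hard whenever $N+1<2^{-m-2}\big(q/(kd+1)\big)^{nr}$.*

*Proof.* Draw $f$ uniformly. Run the learner for $N$ episodes, and run its output policy for one more. A successful learner wins at least once with probability at least $1/4$. Until the first win, its run can be coupled with a run in $\mathcal P_\varnothing$, which is independent of $f$. It therefore suffices to show that each episode of the latter run has at least $r$ honest phases with probability at most $2^m((kd+1)/q)^{nr}$.

Consider phase $i$ of that episode. Let $(x^1,y^1),\dots,(x^n,y^n)$ be the register at the ends of its sweeps. The points $x^l$ depend only on the environment's coins. They are uniform in $\mathbb F_q^k$ and independent, also across phases.

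Let $R_i$ be the rank of the evaluations at $x^1,\dots,x^n$, viewed as functionals on $\mathcal V$. Honesty requires $f_i(x^l)=y^l$ for all $l$. Conditional on the entire run, these equations hold with probability at most $q^{-R_i}$, independently over $i$.

For each $l\le n$, some nonzero member of $\mathcal V$ vanishes at $x^1,\dots,x^{l-1}$. It has total degree at most $kd$. By the Schwartz–Zippel lemma, it vanishes at $x^l$ with probability at most $kd/q$. If it does not, then $x^l$ increases the rank. Hence
$$\mathbb E\,q^{-R_i}\le\big((kd+1)/q\big)^n.$$
The $R_i$ are independent, so a union bound over the at most $2^m$ sets of $r$ phases completes the proof. ∎

### 7.2 Choice of parameters

*Proof of Theorem 3.1.* Take $k\ge2$, $m=r=d=1$ and $q=4^{(c+1)k}$. A move is a single action, namely a slope in $\mathbb F_q$. After each move, show the agent only $y$ and the coordinate of $x$ that was updated.

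Then $A=q$, $O=q^2$ and $H=(2^k-1)k+2$. Thus $2^k\le H\le4^k$ and $O\le H^{4c+4}$. The last $k$ observations determine the register, so $\mathcal M_f$ is a window model with $L=k$.

Lemma 7.1 bounds the distance by $H/q\le H^{-c}$. The threshold in Lemma 7.2 is at least $8^{kn-1}=8^{H-3}>2^H+1$. ∎

*Proof of Theorem 3.2.* Fix an integer $b$, large in terms of $k$ and $\delta$. Let $d\to\infty$. Take $m=bd$ and $r=d$, and let $q$ be the power of two in $[d^b,2d^b)$.

The agent enters the $d$ coefficients of each polynomial one bit at a time, into a buffer that is cleared after the move. The observation consists of all $m$ registers and the buffer. Then $A=2$, and $\mathcal M_f$ is an MDP with
$$S=q^{(k+1)m+d}=q^{((k+1)b+1)d}$$
states. With constants depending on $k$ and $b$, we have $\log S=\Theta(d\log d)$ and
$$H=mnkd\log_2q+2=\Theta(d^{k+2}\log d)\le\log^{k+2}S.$$

For large $d$ we have $nkd\le d^{k+2}\le q^{(k+2)/b}$. Lemma 7.1 therefore bounds the distance by $S^{-\sigma}$, where
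$$\sigma=\Big(1-\frac{k+2}b\Big)\frac{b-1}{(k+1)b+1}\ge\frac1{k+1}-\delta .$$
Since $nr\ge d^{k+1}$, the logarithm of the threshold in Lemma 7.2 is
$$\Omega(d^{k+1}\log d)=\Omega\big(\log^{k+1}S/(\log\log S)^k\big).\qquad∎$$

In this last construction $\mathcal P_f$ is itself a POMDP with at most $2(m+1)S$ states. Its only hidden variables are the number of honest phases so far and one bit for the current phase.

## 8 Analysis of ReSpan (Algorithm 1)

Put $\epsilon=\mathrm{OPT}_\gamma(\mathcal P)+\eta_0$, and fix a $\gamma$-observable POMDP $\mathcal M$ with $D(\mathcal P,\mathcal M)\le\epsilon$. Lemma 6.2, applied with accuracy $\eta_0$, gives $W^\star$ with $e_h^{W^\star}\le\epsilon/H$ and $D(\mathcal P,W^\star)\le2\epsilon$.

By Hoeffding's inequality and a union bound, $(OA)^{CL}\log(2/\beta)$ episodes make all estimates in step 2 accurate with probability at least $1-\beta$. The same quantity bounds the running time. We condition on this event, so that $|\hat\ell_{\pi,h}-\ell_{\pi,h}|\le\eta_0$ on all window models.

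**Lemma 8.1.** *ReSpan returns a model $W$ such that, for all $\pi\in\Pi(W)$, $h<H$ and continuations $\rho$,*
$$\mathbb E_{\mathcal M}^{\pi\circ\rho}\,\mathrm{TV}\big(\mathcal M(\cdot|s_j,w_h),W_h(\cdot|w_h)\big)\le20\epsilon.$$

*Proof.* If $F$ were generated by $W^\star$, the loss of $W^\star$ would be zero. Generating $F$ by $\mathcal P$ instead changes each of the two terms in the loss by at most $2D(\mathcal P,W^\star)$ in $\ell_1$ norm. Hence $\ell_{\pi,h}(W^\star)\le8\epsilon$ for all $\pi,h$.

Suppose the algorithm reaches the stage with $\eta\in[2\epsilon,4\epsilon)$. There $\hat\ell_{\pi,h}(W^\star)\le5\eta$, so by convexity every update has $\langle G,W-W^\star\rangle>\eta$.

For each $o$, the entries of $G$ with next observation $o$ have $\ell_1$ norm at most $\max_\rho\sum_{w\sim\rho}\hat F(w)\le2$. Thus $\|G\|_2^2\le4O$, and each update decreases $\|W-W^\star\|_2^2$ by more than $\eta^2/(4O)$. Initially this squared distance is at most $2H(OA)^L$. So the algorithm returns in this stage, if it has not returned earlier.

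The output therefore has $\ell_{\pi,h}(W)\le28\epsilon$ for all $\pi\in\Pi(W)$. By the triangle inequality,
$$\mathbb E_{\mathcal P}^{\pi\circ\rho}\,\mathrm{TV}\big(W_h(\cdot|w_h),W^\star_h(\cdot|w_h)\big)\le\tfrac12(28\epsilon+8\epsilon)=18\epsilon.$$
Replacing $\mathcal P$ by $\mathcal M$ costs at most $\epsilon$. So does replacing $W_h^\star(\cdot|w_h)$ by $\mathcal M(\cdot|s_j,w_h)$. ∎

From now on $W$ is the output, $e_h=e_h^W$, and $\xi=20\epsilon/\theta^2$.

**Lemma 8.2.** *For $\pi\in\Pi(W)$ and $h<H$, we have $\langle e_h,d_j^\pi\rangle\le\xi$. Consequently $\mathrm{TV}(\mathcal M^\pi,W^\pi)\le H\xi$.*

*Proof.* If $j=1$, there is a single state and Lemma 8.1 applies directly.

Otherwise $o_j$ lies outside the window, and given $s_j$ it is independent noise. So each $e_h(s)$ is attained by a continuation $\rho_s$ that ignores $o_j$. Take $\hat s$ from Lemma 6.1(c) with $v(s)=d_j^\pi(s)e_h(s)$. Let $\rho$ observe $o_j$ and then follow $\rho_{\hat s(o_j)}$.

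The event $\hat s(o_j)=s_j$ contributes at least $\theta^2\langle e_h,d_j^\pi\rangle$ to the expectation in Lemma 8.1. This proves the first claim. The second follows from Lemma 6.2(a). ∎

The next lemma passes from the spanner policies to all policies.

**Lemma 8.3.** *Let $2\le i\le H$. Let $f$ be a $[0,1]$-valued function on states with $\langle f,d_i^\pi\rangle\le\zeta$ for all $\pi\in\Pi(W)$. Take $g$ from Lemma 6.1(b) with $\mathbb O_i^\top g=f$. Then every policy $\pi$ satisfies*
$$\mathbb E_W^\pi[W_{i-1}g]_+\le2O(\zeta+2H\xi/\theta).$$

*Proof.* Let $x$ be a point of the spanner of $\mathcal X_{i-1}(W)$, defined by $\pi'\in\Pi(W)$ and a function $c$. Then $\langle g,x\rangle=\mathbb E_W^{\pi'}[c\,g(o_i)]$. By Lemma 8.2, this is within $2H\xi/\theta$ of
$$\mathbb E_{\mathcal M}^{\pi'}[c\,g(o_i)]=\mathbb E_{\mathcal M}^{\pi'}[c\,f(s_i)]\in[0,\zeta].$$
Now use the spanner property and (1). ∎

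*Proof of Theorem 3.3.* Fix a deterministic policy $\pi$. Unmarked expectations are under $\mathcal M^\pi$. Set $\kappa=\theta/(4H)$, and define
$$\Omega_h=\{e_i(s_{j(i)})\le\kappa\text{ for all }i\le h\},\qquad\lambda_h=\mathbb E[\mathbf 1_{\Omega_h}e_h(s_{j(h)})],\qquad\lambda=\sum_{h<H}\lambda_h.$$
Here $\Omega_0$ is the sure event. The event $\Omega_h$ is determined by $s_1,\dots,s_{j(h)}$.

*Step 1: a one-sided comparison.* Let $\varphi$ be a function of the history through $o_{h+1}$, with values in an interval of length $B$. Then
$$\mathbb E[\mathbf 1_{\Omega_h}\varphi]\le\mathbb E[\mathbf 1_{\Omega_h}W_h\varphi]+B\lambda_h.\tag2$$
To see this, condition on $s_1,\dots,s_j$ and the history through $a_h$. The conditional mean of $\varphi-W_h\varphi$ is at most $B$ times the distance between $\mathcal M(\cdot|s_j,w_h)$ and $W_h(\cdot|w_h)$. Averaged over the segment, this distance is at most $e_h(s_j)$.

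Since $\Omega_h\subset\Omega_{h-1}$, iterating (2) gives, for $[0,1]$-valued $\varphi$,
$$\mathbb E[\mathbf 1_{\Omega_h}\varphi]\le\mathbb E_W^\pi\varphi+\sum_{i\le h}\lambda_i.\tag3$$

*Step 2: bounding the error at one step.* Fix $h<H$. Let $f=\min\{1,e_h/\kappa\}$ and $u_h=\mathbb E[\mathbf 1_{\Omega_{h-1}}f(s_j)]$. We claim that
$$u_h\le\frac{12OH\xi+2\lambda}{\theta}.\tag4$$
By Lemma 8.2, $\langle f,d_j^{\pi'}\rangle\le\zeta:=4H\xi/\theta$ for every $\pi'\in\Pi(W)$. If $j=1$, this already gives (4).

If $j\ge2$, take $g$ as in Lemma 8.3 with $i=j$. Applying (2) and then (3),
$$\begin{aligned}
u_h&\le\mathbb E[\mathbf 1_{\Omega_{j-1}}f(s_j)]=\mathbb E[\mathbf 1_{\Omega_{j-1}}g(o_j)]\\
&\le\mathbb E\big[\mathbf 1_{\Omega_{j-2}}[W_{j-1}g]_+\big]+2\lambda_{j-1}/\theta\\
&\le\mathbb E_W^\pi[W_{j-1}g]_++2\lambda/\theta .
\end{aligned}$$
Lemma 8.3 now gives (4).

*Step 3: closing the recursion.* On $\Omega_h$ we have $e_h(s_j)=\kappa f(s_j)$, so $\lambda_h\le\kappa u_h$. Summing (4) over $h$ gives $\lambda\le3OH\xi+\lambda/2$. Therefore $\lambda\le6OH\xi$ and $u_h\le24OH\xi/\theta$.

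On $\Omega_{h-1}\setminus\Omega_h$ we have $f(s_j)=1$, so this event has probability at most $u_h$. By (3), every event $\mathcal E$ on trajectories satisfies
$$\mathcal M^\pi(\mathcal E)-W^\pi(\mathcal E)\le\lambda+\sum_{h<H}u_h\le30OH^2\xi/\theta.$$
Hence $D(\mathcal P,W)\le\epsilon+600\,OH^2\epsilon/\theta^3$. The choice of $\eta_0$ gives the theorem. ∎

## 9 The optimal factor with polynomially many episodes

In this section $L=\lceil C\gamma^{-4}\log(S/\epsilon)\rceil$. For POMDPs $\mathcal M,\mathcal M'$, let $\Delta_{\pi,h}(\mathcal M,\mathcal M')$ be the maximum over $\rho$ of the total variation distance between their laws of $(w_h,o_{h+1})$ under $\pi\circ\rho$.

The following lemma controls the distance between two models by linear functions in dimension $S$. It avoids left inverses of the observation matrices, for which the usual bound loses a further $\sqrt S$.

**Lemma 9.1.** *Let $\mathcal M,\mathcal M'$ be $\gamma$-observable POMDPs with $S$ states, and let $d^\pi_h$ refer to $\mathcal M$. There are vectors $\bar e_h\in[0,1]^S$ such that every deterministic $\pi$ satisfies*

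*(a) $\mathrm{TV}(\mathcal M^\pi,\mathcal M'^\pi)\le\frac2\theta\sum_{h<H}\langle\bar e_h,d^\pi_{j(h)}\rangle$;*

*(b) $\theta^2\langle\bar e_h,d_{j(h)}^\pi\rangle\le2\Delta_{\pi,h}(\mathcal M,\mathcal M')+\epsilon$ for all $h<H$.*

*Proof.* A *test* at step $h$ consists of a rule choosing $a_h$ from $o_h$ and a statistic $\varphi(o_h,o_{h+1})\in[-1,1]$. Call it *null* if, in $\mathcal M'$, it has mean zero from every state $s_h$.

Let $N_h(b)$ be the largest mean of a null test in $\mathcal M$ when $s_h\sim b$. This function has values in $[0,1]$ and is 1-Lipschitz in $\ell_1$.

Write $v=(o_j,a_j,\dots,o_{h-1},a_{h-1})$. Let $b(\mu,v)$ be the posterior of $s_h$ in $\mathcal M$ given $v$, when $s_j$ has prior $\mu$. Define
$$\bar e_h(s)=\max_\rho\mathbb E^\rho_{\mathcal M}\big[N_h(b(\delta_s,v))\mid s_j=s\big].$$

(a) Fix an event $\mathcal E$. For a history $\tau=(o_1,a_1,\dots,o_{h-1},a_{h-1})$, let $V_\tau(s)$ be the probability of $\mathcal E$ when $\pi$ continues from $\tau$ in $\mathcal M'$ with $s_h=s$.

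Lemma 6.1(b) gives $g_\tau$ with $\mathbb O_h'^\top g_\tau=V_\tau$ and $\|g_\tau\|_\infty\le1/\theta$. At step 1 we take $g$ to be the constant $\mathcal M'^\pi(\mathcal E)$. At step $H$ we take it to be the indicator of $\mathcal E$. Writing $\tau_h$ for the history before $o_h$,
$$\mathcal M^\pi(\mathcal E)-\mathcal M'^\pi(\mathcal E)=\sum_{h<H}\mathbb E_{\mathcal M}^\pi\big[g_{\tau_{h+1}}(o_{h+1})-g_{\tau_h}(o_h)\big].$$

Fix $\tau_h$. In $\mathcal M'$, both terms in the bracket have mean $V_{\tau_h}(s)$ from state $s_h=s$. So $\theta/2$ times the bracket, with the action rule of $\pi$, is a null test. Its mean in $\mathcal M$ given $\tau_h$ and $s_j$ is therefore at most $N_h(b(\delta_{s_j},v))$. Averaging proves (a).

(b) Write $d=d_j^\pi$. Take any rule $\rho$ for $a_j,\dots,a_{h-1}$ that depends only on the segment. Extend it by running the null test that attains $N_h(b(d,v))$. Under $\pi\circ\rho$, the resulting statistic has mean zero in $\mathcal M'$. Hence
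$$\mathbb E_{\mathcal M}^{\pi\circ\rho}N_h(b(d,v))\le2\Delta_{\pi,h}(\mathcal M,\mathcal M').$$
If $j=1$, this proves (b).

Otherwise, choose $\rho$ as in Lemma 8.2. It guesses $s_j$ from $o_j$, using the weights $d(s)\bar e_h(s)$, and follows the optimal rule for its guess. Then
$$\mathbb E_{\mathcal M}^{\pi\circ\rho}N_h(b(\delta_{s_j},v))\ge\theta^2\langle\bar e_h,d\rangle.$$

It remains to show that $\mathbb E\|b(\delta_{s_j},v)-b(d,v)\|_1\le\epsilon$. Condition on $o_j$, and let $d'$ be the posterior of $s_j$. States with $d'(s)<\epsilon/(4S)$ contribute at most $\epsilon/2$ in total. For every other state, Theorem 2.1 with priors $\delta_s$ and $d'$, run for $L-1$ steps, bounds the expected distance by $\epsilon/2$. The final transition does not increase this distance. ∎

*Proof of Theorem 3.4.* Grid the parameters of the $S$-state POMDPs finely, and keep one $\gamma$-observable model from each cell that contains one. This gives a set $\mathcal N$ with $\log|\mathcal N|\le\mathrm{poly}(S,O,A,H,\log(1/\epsilon))$ that contains a model $\mathcal M$ with $D(\mathcal P,\mathcal M)\le2\epsilon$.

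Run $K=\lceil S/\epsilon^2\rceil$ rounds of elimination, and output any survivor. Round $t$ is as follows.

1. Choose a deterministic policy $\pi_t$ that attains the diameter, in $D$, of the surviving set.
2. For each $h<H$ and each pair of models in $\mathcal N$, fix a continuation $\rho$ and an event that attain $\Delta_{\pi_t,h}$ for that pair.
3. Estimate the probability of each such event under $\pi_t\circ\rho$ in $\mathcal P$ to within $\epsilon$.
4. Discard every model that misses one of these estimates by more than $3\epsilon$.

For step 3, follow $\pi_t$ before step $j$, act uniformly afterwards, and use importance weights, which are at most $A^{L+1}$. A total of $CKHA^{2L+2}\epsilon^{-2}\log(KH|\mathcal N|/\beta)$ episodes makes every estimate accurate with probability at least $1-\beta$. This is within the stated budget. On this event $\mathcal M$ is never discarded, and every $\mathcal M'$ that survives round $i$ has $\Delta_{\pi_i,h}(\mathcal M,\mathcal M')\le6\epsilon$.

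Let $x_{t,h}=d_{j(h)}^{\pi_t}$ and $\Sigma_{t,h}=I+\sum_{i<t}x_{i,h}x_{i,h}^\top$. Since $\|x_{t,h}\|_2\le1$, the elliptical potential lemma [APS11, Lemma 11] gives
$$\sum_{t\le K}\|x_{t,h}\|^2_{\Sigma_{t,h}^{-1}}\le2S\log(1+K).$$
By averaging and Cauchy–Schwarz, some round $t$ has
$$\sum_{h<H}\|x_{t,h}\|_{\Sigma_{t,h}^{-1}}\le H\sqrt{2S\log(1+K)/K}.$$

At the start of that round, some survivor $\mathcal M'$ differs from $\mathcal M$ under $\pi_t$ by at least half the diameter. Take $\bar e_h$ from Lemma 9.1 for this pair. Part (b) gives $\langle\bar e_h,x_{i,h}\rangle\le13\epsilon/\theta^2$ for $i<t$. Hence
$$\|\bar e_h\|^2_{\Sigma_{t,h}}\le S+K(13\epsilon/\theta^2)^2\le K(14\epsilon/\theta^2)^2.$$
By part (a) and Cauchy–Schwarz, the diameter in round $t$ is at most $56H\theta^{-3}\epsilon\sqrt{2S\log(1+K)}$. The diameter never increases and $\mathcal M$ survives, so the theorem follows. ∎

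## 10 Additional Related Work

**Learning POMDPs.** The closest work is [GMR22b]. We take from it the window model, the use of barycentric spanners in observation space, and the idea of a one-sided comparison after truncating latent states. Our spanners also range over the weights $c$, and we truncate by latent error rather than by visitation probability. These changes let the argument apply to an arbitrary fitted model and keep the error linear in $\mathrm{OPT}_\gamma$. That paper also asks for a general model of learning in approximate MDPs. Theorem 3.1 rules out the most direct candidate.

Polynomial sample bounds that rely on intractable optimization appear in [JKKL20, LNSJ23, CBM23]. Jordan and Kamgarpour [JK26] learn window models under mixing assumptions. The functions $g_\tau$ in Section 9 are value link functions in the sense of [USL+22], and the elimination tests follow [Yat85].

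**Misspecification and corruption.** By coupling, any learner using $N$ episodes tolerates distance much smaller than $1/N$. For BaSeCAMP this tolerance is only inverse quasipolynomial. Guarantees for corrupted MDPs [LSSS21, WYDW21, WDZ22] and for on-average misspecification [LY23] carry factors polynomial in the number of states or the dimension, which here is the number of windows. Refitting a model on policies computed from that model is an idea used in [RB12].

The closest lower bounds we know are the $\sqrt d$ barriers for misspecified linear models [DKWY20, LSW20]. In the bandit version, the perturbation is chosen separately for each arm. The analogue here would be a perturbation chosen separately for each policy, which a fixed environment cannot implement. The sum-check construction gets around this by making the agent disclose a long description of its policy through its actions, while the visible state keeps only a short fingerprint.
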